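\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,algorithmic,algorithm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{How Often Must a Limited Support Scheme Pivot?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how often a sparse convex representation of a running average of $T$ columns of a fixed $m$-row matrix must change. The worst-case number of changes is linear in $T$ for representations with fewer than $2m$ columns, logarithmic with $2m$ columns, and $\Theta(m\log T)$ with $(2+\delta)m$ columns. With $O(m)$ columns, the amortized cost of incremental Carath\'eodory reduction also falls from $O(m^2)$ to $O(m)$.
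\end{abstract}

\section{Introduction}

Gutman \cite{Gutman} speeds up the basic procedure of Pe\~na and Soheili \cite{PS} by limiting the support of its iterates. Given $Q\in\R^{n\times m}$ with orthonormal columns, that procedure may stop once it has a positive vector in the range of $Q$, or a point $x$ of the standard simplex with
\begin{equation}\label{eq.stop}
\|Q^Tx\|\leq\frac{\|x\|_\infty}{3\sqrt n}.
\end{equation}
An iteration of Gutman's Limited Support Scheme has two parts:
\begin{enumerate}
\item \textit{Step}: The point $z=Q^Tx$ moves toward a column of $Q^T$, as in the Perceptron or Von Neumann algorithm.
\item \textit{Reduction}: A procedure called mIRR rewrites $z$ as a convex combination of at most $m+1$ columns by a simplex-like pivot.
\end{enumerate}
The mIRR modifies a procedure of Beck and Shtern \cite{BS}. It achieves its cost of $O(m^2)$ operations by retaining columns that it does not currently need. We ask how much more can be gained from spare columns. If $k$ columns may be kept, must the reduction still pivot at nearly every iteration?

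Let the columns of $A\in\R^{m\times n}$ affinely span $\R^m$. A \emph{run} is a sequence of indices $j_1,\dots,j_T$ and weights $w_1,\dots,w_T>0$, with iterates
\[
z_t=\frac{w_1A_{j_1}+\dots+w_tA_{j_t}}{w_1+\dots+w_t}.
\]
The Perceptron has unit weights, and any step sizes in $(0,1)$ give a run. A \emph{$k$-column scheme} is a deterministic rule which, having seen the first $t$ columns and weights, chooses
\[
B_t\subseteq\{j_1,\dots,j_t\}\quad\text{with}\quad |B_t|\leq k,\quad z_t\in\conv(A_{B_t}).
\]
Its number of \emph{pivots} is $\sum_t|B_t\setminus B_{t-1}|$, where $B_0=\emptyset$. The mIRR is an $(m+1)$-column scheme with at most $T$ pivots.

Let $\Delta$ be the ratio of the largest to the smallest nonzero volume of an $m$-simplex spanned by columns of $A$. Set
\[
d=m+1,\qquad \tau=\frac{\sum_t w_t}{\min_t w_t},\qquad N=d\log(2+\tau/d)+\log\Delta .
\]
For unit weights and integer entries of magnitude at most $U$, Hadamard's inequality gives $N=O(m\log(2mUT))$. All implied constants in this paper are absolute.

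\begin{theorem}\label{thm.main}
The following hold.
\begin{enumerate}
\item There is a matrix with $\Delta=1$ on which every scheme with $k<2m$ columns makes at least $T/2$ pivots for some unit-weight run of length $T$.
\item There is a $2m$-column scheme that makes $O(m^{3/2}N)$ pivots on every run.
\item For $0<\delta\leq1$ there is a scheme with at most $(2+\delta)m$ columns that makes $O(\delta^{-2}\sqrt{\log(2/\delta)}\,N)$ pivots on every run.
\item For every $m\geq2$ and $k$ there are a matrix and an infinite unit-weight run on which every $k$-column scheme makes at least $\frac{m-1}{8}\log_5\frac{T}{m-1}$ pivots in the first $T$ steps, for every $T$.
\item If the first $m+1$ columns of the run are affinely independent, then exact convex representations of all the $z_t$ by $O(m)$ columns can be computed online, in one pass, with $O(m^2)$ memory and $O(mT+m^2N)$ operations.
\end{enumerate}
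\end{theorem}

Thus, for a fixed matrix and unit weights, the worst-case number of pivots has order $T$ when $m+1\le k<2m$. It has order $m\log T$ when $k\geq(2+\delta)m$ with $\delta$ fixed, and further columns do not improve that order. The term $mT$ in part 5 is the cost of reading the run.

The closest earlier procedures are those of \cite{BS,Gutman}, the pivoting framework of Wirth, Besan\c con and Pokutta \cite{WBP}, and the streaming reduction of B\v el\'ik, Chan and Narayan \cite{BCN}. Each may pivot at every step. The last uses $O(m^2)$ memory and $O(m^2T+m^3)$ operations. Recombination algorithms \cite{LL,Tch,MJF} reach $O(mT+m^3\log T)$ operations, but they revisit their input and represent only the final average. Makarychev, Manoj and Ovsiankin \cite{MMO} select $O(m\log(mU))$ points of an integer stream whose hull, after a dilation by $O(m\log(mU))$, contains the stream. Our hulls must contain $z_t$ with no dilation. The number $2m$ comes from Steinitz's theorem on interior points of convex hulls; see \cite{BKP}. We know of no earlier sublinear bound on the number of pivots.

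Section 2 presents a lazy reduction procedure and proves part 5. Section 3 builds the schemes of parts 2 and 3 on it, proves the lower bounds, and returns to \eqref{eq.stop}. Section 4 lists limitations and open questions.

\section{Lazy Incremental Representation Reduction}

Let $\tilde A$ be $A$ with a row of ones placed on top, and let $a_t=w_t\tilde A_{j_t}\in\R^d$. Then $z_t\in\conv(A_B)$ exactly when $a_1+\dots+a_t\in\cone(\tilde A_B)$. We work with sets of times $t$ instead of column indices $j_t$, which can only overcount columns and pivots. Norms are Euclidean or spectral unless marked, and a square root counts as one operation.

When counting pivots we may assume that $a_1,\dots,a_d$ is a basis. To see this, call a vector \emph{fresh} if it is outside the span of its predecessors. Move the fresh vectors to the front and complete them to a basis with columns of weight $\min_tw_t$. This at most doubles $N$. Every rule below needs only coordinates in the initial basis, and the coordinates of a vector that is not fresh are known when it arrives. Hence the reordered run can be simulated online. A basis vector that has not yet arrived has coefficient exactly $1$ in every simulated representation. Deleting such vectors gives valid sets for the true run, with no additional pivots.

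A \emph{state} consists of a set $W$ of times and, for each $i\in W$, a positive multiple $b_i$ of $a_i$ and a vector $u_i\in\R^d$, such that
\[
G=\sum_{i\in W}b_iu_i^T
\]
is invertible. It \emph{represents} $b=\sum_{i\in W}b_i$. Initially $W=\{1,\dots,d\}$, $b_i=a_i$ and $u_i=e_i$. The identity $Gh=\sum_i\ip{u_i}{h}b_i$ expresses any vector through the stored columns, so the $u_i$ and $G^{-1}$ replace the pseudoinverse of the mIRR. A \emph{transfer of $\alpha$ along $h$} is the update
\[
b_i\leftarrow(1+\alpha\ip{u_i}{h})\,b_i,\qquad u_i\leftarrow\frac{u_i}{1+\alpha\ip{u_i}{h}}\qquad(i\in W).
\]
It adds $\alpha Gh$ to $b$ and leaves $G$ unchanged.

Fix $\kappa=10^{-8}$ and $\eta=10^{-6}$. With $s_i=\|u_i\|^2$, define
\[
\Pi=\kappa\sum_i(s_i+s_i^2),\qquad \Psi=\log|\det G|-\Pi,\qquad p=\kappa\sum_i(2s_i+4s_i^2)u_i .
\]
Charging insertions to a log-determinant is familiar from Vaidya's method \cite{Vaidya} and online row sampling \cite{CMP}. Balancing a determinant against a sum of powers of norms goes back to Lewis \cite{Lewis}.

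Call a unit vector $h$ \emph{heavy} if $\kappa\sum_i(1+s_i)\ip{u_i}{h}^2>1$. If $\|u_i\|>100$, then $u_i/\|u_i\|$ is heavy.

\begin{theorem}\label{thm.moves}
Let $h$ be a unit vector. In cases 2 and 3, assume that $h$ is not heavy and that all $\|u_i\|\leq100$. Each of the following moves produces a state.
\begin{enumerate}
\item \emph{Shrink.} If $h$ is heavy, replace each $u_i$ by $u_i-\frac12\ip{u_i}{h}h$. This preserves $b$, replaces $G$ by $G(I-\frac12hh^T)$, and raises $\Psi$ by at least $1/20$.
\item \emph{Absorb.} If $\ip{p}{h}\geq1/4$ and $0<\alpha\leq\eta$, transfer $\alpha$ along $h$. This adds $\alpha Gh$ to $b$ and raises $\Psi$ by at least $\alpha/8$.
\item \emph{Admit.} Suppose $\ip{p}{h}<1/4$, $\ell>0$, and $\ell Gh$ is a positive multiple of $a_t$ with $t\notin W$. Transfer $-\eta$ along $h$, then add $t$ to $W$ with $b_t=(\ell+\eta)Gh$ and $u_t=h$. This adds $\ell Gh$ to $b$, replaces $G$ by $G(I+(\ell+\eta)hh^T)$, and raises $\Psi$ by at least $\frac12\log(1+\ell+\eta)\geq\eta/3$.
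\item \emph{Prune.} If $|W|=K$, then in $O(Kd^2)$ operations we can reduce $W$ to at most $2d$ elements, preserving $b$ and lowering $\Psi$ by at most $d\log(eK/d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The stated changes to $b$ and $G$ follow by substitution.

\emph{Case 1.} The new squared norms are $s_i'=s_i-\frac34\ip{u_i}{h}^2$. So $\Pi$ falls by $\kappa\sum_i(s_i-s_i')(1+s_i+s_i')>3/4$, while $\log|\det G|$ falls by $\log2<0.7$.

\emph{Cases 2 and 3.} Consider a transfer with $|\alpha|\leq\eta$. Each $\xi=\alpha\ip{u_i}{h}$ has $|\xi|\leq10^{-4}$. The multipliers therefore stay positive, and
\[
(1+\xi)^{-2}\leq1-2\xi+11\xi^2,\qquad(1+\xi)^{-4}\leq1-4\xi+11\xi^2 .
\]
Since $s_i\leq10^4$ and $h$ is not heavy, the change in $\Pi$ is at most
\[
-\alpha\ip{p}{h}+11\alpha^2\kappa\sum_is_i(1+s_i)\ip{u_i}{h}^2\leq-\alpha\ip{p}{h}+0.11|\alpha| .
\]
In case 2 this is at most $-0.14\alpha$. In case 3 it is at most $0.36\eta$, and the new element adds $2\kappa=0.02\eta$ to $\Pi$. So $\Psi$ rises by at least $\log(1+\ell+\eta)-0.38\eta$, and $0.38\eta\leq\frac12\log(1+\eta)$.

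\emph{Case 4.} Declare all of $W$ active, and repeat the following while there are $\nu>d$ active elements. The numbers $\ip{u_i}{G^{-1}b_i}$ of the active elements sum to $\mathrm{tr}(G^{-1}G)=d$, so one of them is at most $d/\nu$. Make that element inactive and set its $u_i$ to zero. This does not increase $\Pi$, and it multiplies $\det G$ by $1-\ip{u_i}{G^{-1}b_i}\geq1-d/\nu$. The total factor is at least
\[
\prod_{\nu=d+1}^K(1-d/\nu)=\binom Kd^{-1}\geq(eK/d)^{-d}.
\]
Inactive elements do not affect $\Psi$. By Carath\'eodory's theorem, we may rewrite the sum of their $b_i$ using positive multiples of at most $d$ of them. This takes $O(Kd^2)$ operations by Gaussian elimination. Maintaining $G^{-1}$ and all $G^{-1}b_i$ by the Sherman--Morrison formula costs the same.
\end{proof}

Fix $C=2\cdot10^8$ and $K=Cd$, so that $(C-2)\eta/3\geq2\log(eC)$. The procedure below receives the rest of the run in blocks of at most $d$ vectors.

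\begin{algorithm}[H]
\caption{Lazy Incremental Representation Reduction (LIRR)}
\begin{algorithmic}[1]
\STATE Input: a state and a set $J$ of at most $d$ new times. Let $r_t=a_t$ for $t\in J$.
\WHILE{$J\neq\emptyset$}
\STATE Let $r=\sum_{t\in J}r_t$, $\ell=\|G^{-1}r\|$, $h=G^{-1}r/\ell$.
\STATE If $\ip{p}{h}<1/4$, pick $t\in J$ with $\ip{G^{-T}(p-h/4)}{r_t}<0$ and recompute $\ell,h$ from $r=r_t$.
\IF{some $\|u_i\|>100$, or $h$ is heavy}
\STATE Shrink along $u_i/\|u_i\|$ or $h$, respectively.
\ELSIF{$\ip{p}{h}\geq1/4$}
\STATE Absorb with $\alpha=\min\{\ell,\eta\}$. Multiply each $r_t$ by $1-\alpha/\ell$. If $\alpha=\ell$, empty $J$.
\ELSE
\STATE Admit $r_t=\ell Gh$ and remove $t$ from $J$. If $|W|=K$, prune.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In line 3, $r\neq0$ because its first entry is positive. The index in line 4 exists because the inner products there sum to $\ell(\ip{p}{h}-1/4)<0$. It satisfies $\ip{p}{G^{-1}r_t}<\frac14\|G^{-1}r_t\|$, so $\ip{p}{h}<1/4$ still holds after the recomputation. Thus every move is legal and $b+\sum_{t\in J}r_t$ is invariant. After each block, the state represents the sum of all vectors received.

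Define the \emph{size} of an absorption as $\gamma=\alpha$, and that of an admission as $\gamma=\log(1+\ell+\eta)$. Either move raises $\Psi$ by at least $\gamma/8$.

\begin{corollary}\label{cor.count}
Over a whole run, LIRR makes $O(N)$ shrinks and admissions and $O(N/d)$ prunes, and the sizes sum to $O(N)$. This remains true if extra shrinks are inserted between passes of the loop.
\end{corollary}

\begin{proof}
Scale the weights so that $\min_tw_t=1$, and let $D$ be the largest absolute $d\times d$ minor of $\tilde A$. Initially $\Psi\geq\log(D/\Delta)-2\kappa d$. At any later moment $b_i=x_i\tilde A_{j_i}$ with $\sum_ix_i\leq\tau$. Also $\|u_i\|=100(\kappa s_i^2)^{1/4}\leq100e^{\kappa s_i^2}$. The Cauchy--Binet formula and Hadamard's inequality give
\[
|\det G|\leq D\sum_{|S|=d}\ \prod_{i\in S}x_i\|u_i\|\leq D\,100^de^{\Pi}\frac{\tau^d}{d!}.
\]
So $\Psi\leq\log D+d\log(100e\tau/d)$, which exceeds the initial value by at most $O(N)$.

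Let $\Gamma$ be the total gain in $\Psi$ so far from moves other than prunes. Each prune is preceded by at least $(C-2)d$ admissions of its own. By the choice of $C$, prunes lose at most $\Gamma/2$ in total. Hence $\Gamma=O(N)$, and the claims follow from Theorem \ref{thm.moves}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}, part 5]
Collect arrivals in a buffer and call LIRR whenever it holds $d$ vectors. The state and the buffer together represent $z_t$ by at most $K+d$ columns, and the coefficients are normalized in $O(d)$ operations per step. Apart from prunes, a pass of the loop costs $O(d^2)$, since $G^{-1}$ undergoes at most a rank-one update. Every pass is a shrink, an admission, an absorption of size $\eta$, or the last pass of its block. There are thus $O(N+T/d)$ passes. The prunes and the initial inversion cost $O(d^2N)$.
\end{proof}

\section{Limited Pivot Procedures}

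With blocks of one vector, the set $W$ already gives a $K$-column scheme with $O(N)$ pivots. We now run this version of LIRR in the background and select smaller sets from it. During the first $d\le 2m$ steps we keep every column.

\subsection{A Scheme with $2m$ Columns}

The next lemma pairs a basis of maximum volume with a Carath\'eodory set, as in proofs of quantitative Steinitz and Helly theorems \cite{BKP,AAK}.

\begin{lemma}\label{lem.steinitz}
Every state has a set $S\subseteq W$ with $|S|\leq2m$ such that $b+\sum_{i\in W}y_ib_i\in\cone\{b_i:i\in S\}$ whenever $\|y\|_1\leq1/3$.
\end{lemma}

\begin{proof}
Take any linear functional $f$ with $f(b)=1$ and all $f_i:=f(b_i)>0$. The vectors $v_i=b_i-f_ib$ sum to zero and span the $m$-dimensional space $\ker f$. Let $S_1$ index $m$ of them spanning a parallelepiped of maximum volume. By Cramer's rule, every $v_i$ has coefficients in $[-1,1]$ in this basis. Let $\zeta$ be a basic optimal solution of
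\[
\min\Big\{\sum_if_i\zeta_i:\ \sum_i\zeta_iv_i=-\sum_{i\in S_1}v_i,\ \zeta\geq0\Big\}.
\]
Its support $S_2$ has at most $m$ elements. The indicator of $W\setminus S_1$ is feasible, so $\mu:=\sum_{S_1}f_i+\sum_{S_2}f_i\zeta_i$ lies in $(0,1]$. The constraint says that
\begin{equation}\label{eq.mu}
b=\mu^{-1}\Big(\sum_{i\in S_1}b_i+\sum_{i\in S_2}\zeta_ib_i\Big).
\end{equation}
If $\|y\|_1\leq1/3$, then $\sum_iy_iv_i=\sum_{S_1}c_iv_i$ with $|c_i|\leq1/3$. Hence
\[
b+\sum_iy_ib_i=\sigma b+\sum_{i\in S_1}c_ib_i,\qquad\sigma=1+\sum_iy_if_i-\sum_{i\in S_1}c_if_i\geq\frac13 .
\]
Substituting \eqref{eq.mu} gives nonnegative coefficients on $S=S_1\cup S_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}, part 2]
Select $S$ by Lemma \ref{lem.steinitz} at time $d$. Let $X_i$ be the sum of $|\alpha\ip{u_i}{h}|$ over the absorptions since the last selection. After each step, select $S$ anew if there has been an admission or if $\sum_iX_i>1/4$.

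Otherwise $W$ is unchanged since the last selection, and each $b_i$ has been multiplied by some $1+y_i$ with $|y_i|\leq e^{X_i}-1$. Then $\|y\|_1\leq e^{1/4}-1<1/3$, so $S$ is still valid.

An absorption uses a direction that is not heavy, so by Cauchy--Schwarz it adds at most $\alpha\sqrt{K/\kappa}$ to $\sum_iX_i$. By Corollary \ref{cor.count} there are $O(\sqrt m\,N)$ selections. Each costs at most $2m$ pivots.
\end{proof}

\subsection{An Optimal Scheme with $(2+\delta)m$ Columns}

To remove the factor $m^{3/2}$, we repair a selection one column at a time before replacing it. The repair rule combines a center of gravity argument with a Gaussian measure bound of the kind used in vector balancing \cite{Gia}. We use three published facts.
\begin{enumerate}
\item[(F1)] A log-concave probability density has exponentially decaying tails, and every halfspace containing its mean has mass at least $1/e$ (Gr\"unbaum's inequality; see \cite{LV}).
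\item[(F2)] For a centered Gaussian measure, the measure of an intersection of slabs $\{y:|\ip{v}{y}|\leq c\}$ is at least the product of their measures \cite{Sidak}.
\item[(F3)] If $X\in\R^{d\times n'}$ has rank $d$ and $d<q\leq n'$, then some submatrix $X_S$ of at most $q$ columns has rank $d$ and
\[
\|X_S^\dagger\|\leq\frac{1+\sqrt{n'/q}}{1-\sqrt{d/q}}\,\|X^\dagger\|,
\]
where $\dagger$ denotes the pseudoinverse \cite[Theorem 3.5]{AB}.
\end{enumerate}

\begin{lemma}\label{lem.online}
Let $\lambda\geq1$. Suppose nonzero vectors $v_1,v_2,\ldots\in\R^q$ arrive together with numbers $\rho_i>0$. There is a rule that keeps or discards each vector on arrival so that, at all times:
\begin{enumerate}
\item $\sum_iv_i\in\cone\{\text{kept vectors}\}+[-\lambda,\lambda]^q$.
\item For every $H\succeq I$ with $v_iv_i^T\preceq\rho_i^2H$ for all $i$ so far, the number $\nu$ of kept vectors satisfies
\[
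\nu\leq5\sum_i\rho_i+\frac54\log\det H+\frac52qe^{-\lambda^2/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(y)=\max_{\|x\|_\infty\leq\lambda}(\ip{x}{y}-\|x\|^2/2)$. This function is convex, is at most $\|y\|^2/2$, and is $\lambda$-Lipschitz in the $\ell_1$ norm. It is a sum of terms equal to $y_i^2/2$ for $|y_i|\leq\lambda$ and to $\lambda|y_i|-\lambda^2/2$ otherwise. Let $\sigma$ be the sum of the vectors received, and put
\[
P=\{y:\ip{v_i}{y}\geq-2\rho_i\text{ for all kept }i\},\qquad Z=(2\pi)^{-q/2}\int_Pe^{-\phi(y)-\ip{\sigma}{y}}\,dy .
\]
Direct integration shows that initially $Z\leq(1+e^{-\lambda^2/2})^q$.

When $(v,\rho)$ arrives, let $\xi(y)=\ip{v}{y}+2\rho$ and
\[
g(\theta)=(2\pi)^{-q/2}\int_Pe^{-\phi(y)-\ip{\sigma}{y}-\theta\xi(y)}\,dy\in(0,\infty].
\]
Discard $v$ if $g(1)\leq g(0)$. The new value of $Z$ is then $e^{2\rho}g(1)\leq e^{2\rho}Z$.

Otherwise keep $v$. By Fatou's lemma $g$ is lower semicontinuous, so it attains its minimum on $[0,1]$ at some $\theta<1$. By (F1), $g$ is finite and differentiable near $\theta$, and minimality gives $g'(\theta)\geq0$. Thus $\xi$ has nonpositive mean under the log-concave density proportional to the integrand of $g(\theta)$. By (F1) again, $\{\xi\geq0\}$ has mass at most $1-1/e$. On that halfspace $e^{-\xi}\leq e^{-\theta\xi}$, so the new value of $Z$ is at most $e^{2\rho}(1-1/e)g(\theta)\leq e^{2\rho}(1-1/e)Z$. By induction,
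\begin{equation}\label{eq.Z}
Z\leq(1-1/e)^\nu\exp\Big(qe^{-\lambda^2/2}+2\sum_i\rho_i\Big).
\end{equation}

1. If the claim failed, separation would give $y_0$ with $\ip{v_i}{y_0}\geq0$ for all kept $i$ and $\ip{\sigma}{y_0}<-\lambda\|y_0\|_1$. Then $y_0$ is a recession direction of $P$ along which the integrand of $Z$ is nondecreasing. Since $P$ has nonempty interior, $Z=\infty$, contradicting \eqref{eq.Z}.

2. The symmetric set $P_0=\{y:|\ip{v_i}{y}|\leq2\rho_i\text{ for all kept }i\}$ lies in $P$. Pair $y$ with $-y$, and use $\cosh\geq1$ and $\phi(y)\leq y^THy/2$. This gives
\[
Z\geq(2\pi)^{-q/2}\int_{P_0}e^{-y^THy/2}\,dy\geq(\det H)^{-1/2}\,0.95^\nu .
\]
The last step is (F2): under the Gaussian with covariance $H^{-1}$, the variable $\ip{v_i}{y}$ has variance at most $\rho_i^2$. Compare this with \eqref{eq.Z}, noting that $\log\frac{0.95}{1-1/e}>\frac25$.
\end{proof}

\begin{proposition}\label{prop.slack}
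For each integer $1\leq\beta\leq d$ there is a $(2d+2\beta)$-column scheme that makes $O\big((d/\beta)^2\sqrt{\log(2d/\beta)}\,N\big)$ pivots.
\end{proposition}

\begin{proof}
Let $\Lambda=4\kappa^{-1/2}(1+\sqrt C)d/\beta$ and $\lambda=\sqrt{2\log(10d/\beta)}$. We divide the moves of LIRR into phases.

\emph{Starting a phase.} Shrink until no direction is heavy; this terminates by Corollary \ref{cor.count}. Denote the resulting $G$ and $b_i$ by $G_0$ and $b_i^0$. Let $X$ have columns $G_0^{-1}b_i^0$ and let $V$ have rows $u_i^T$. Then $XV=I$, so $\|X^\dagger\|\leq\|V\|\leq\kappa^{-1/2}$.

Since $1-\sqrt{d/(d+\beta)}\geq\beta/(4d)$, (F3) gives $S_1\subseteq W$ with $|S_1|\leq d+\beta$ such that $X_{S_1}$ has rank $d$ and $\|X_{S_1}^\dagger\|\leq\Lambda$. (Take $S_1=W$ if $|W|\leq d+\beta$.) Also choose $S_2\subseteq W$ with $|S_2|\leq d$ whose cone contains $\sum_{i\in W\setminus S_1}b_i^0$.

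\emph{Running a phase.} An absorption or admission of size $\gamma$ adds to $b$ a positive multiple $a$ of the current $a_t$. Give
\[
v=\lambda X_{S_1}^\dagger G_0^{-1}a,\qquad\rho=\lambda\Lambda\gamma
\]
to a copy of the rule of Lemma \ref{lem.online} started for this phase. The scheme uses $S_1$, $S_2$ and the times of the kept vectors. A new phase starts as soon as $\beta+1$ vectors have been kept or a prune has occurred, so the scheme uses at most $2d+2\beta$ columns.

The matrix with columns $b_i^0/\lambda$, $i\in S_1$, maps each $v$ back to its $a$. By part 1 of the lemma, the total increment of $b$ in the phase is therefore a nonnegative combination of kept increments plus $\sum_{S_1}c_ib_i^0$, with $|c_i|\leq1$. Adding $\sum_ib_i^0$ shows that $b$ lies in the cone of the chosen columns.

\emph{Length of a phase.} Let $F=G_0^{-1}G$. Up to a final prune, we maintain a nondecreasing matrix $E$, initially zero, with $FF^T\preceq I+E$. Shrinks and absorptions do not increase $FF^T$. An admission of size $\gamma$ adds $(e^{2\gamma}-1)Fhh^TF^T$ to it, and we add the same matrix to $E$. This multiplies $\det(I+E)$ by
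\[
1+(e^{2\gamma}-1)h^TF^T(I+E)^{-1}Fh\leq e^{2\gamma}.
\]
Just after an absorption, $\|G^{-1}a\|=\gamma$. Just after an admission, $\|G^{-1}a\|=\ell/(1+\ell+\eta)\leq\gamma$. Hence every increment satisfies $(G_0^{-1}a)(G_0^{-1}a)^T\preceq\gamma^2(I+E)$ for the final $E$.

Put $Y=X_{S_1}^\dagger/\Lambda$ and $H=I+YEY^T$. Since $\|Y\|\leq1$, we have $vv^T\preceq\rho^2H$ throughout the phase, and
\[
\log\det H\leq\log\det(I+E)\leq2\sum\gamma .
\]
If $\beta+1$ vectors were kept, then part 2 of the lemma, with $q=|S_1|\leq2d$, gives
\[
\beta+1\leq\Big(5\lambda\Lambda+\frac52\Big)\sum\gamma+\frac\beta2 .
\]
The sizes in such a phase thus sum to at least $\beta/(15\lambda\Lambda)$.

By Corollary \ref{cor.count} there are $O(1+N/d+\lambda\Lambda N/\beta)$ phases. Within a phase the chosen set only grows, so each phase accounts for at most $4d$ pivots.
\end{proof}

Part 3 of Theorem \ref{thm.main} follows. If $\delta m\geq4$, take $\beta=\lfloor\delta m/4\rfloor$, so that $2d+2\beta\leq(2+\delta)m$ and $d/\beta\leq16/\delta$. If $\delta m<4$, use part 2.

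\subsection{Lower Bounds}

The first bound adapts the paging adversary of Sleator and Tarjan \cite{ST}.

\begin{proof}[Proof of Theorem \ref{thm.main}, part 1]
Let $A=[I\ \ {-I}]$. Each full-dimensional simplex of columns consists of one opposite pair and one member of every other pair, so $\Delta=1$. At an odd step $t$, present a column $v$ outside $B_{t-1}$, and at the next step present $-v$. Then $z_t=v/t$ for odd $t$. No other column has positive inner product with $v$, so $v$ must enter $B_t$.
\end{proof}

Knowing the run in advance does not avoid linear growth. If $v$ cycles through all $2m$ columns, each cycle of $4m$ steps forces at least $2m-k$ pivots.

\begin{proof}[Proof of Theorem \ref{thm.main}, part 4]
Let $q=m-1$ and $M=4k$. Let $v_0,v_1,\dots$ be consecutive vertices of a regular $M$-gon on the unit circle, indexed modulo $M$. Let $f_1,\dots,f_q$ be the vertices of a simplex in $\R^{m-2}$. The columns of $A$ are the pairs $(v_r,f_i)$. Epoch $r=0,1,\dots$ ends at time $5^rq$ and cycles through $(v_r,f_1),\dots,(v_r,f_q)$.

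Consider any convex representation of $z_t$ at the end of epoch $r$. The second component of $z_t$ is the barycenter of the simplex, so each column has weight at most $1/q$. The function $\|v-v_r\|^2/\|v_1-v_0\|^2$ agrees on the circle with an affine function $\varphi$. It vanishes at $v_r$, is at least $1$ at every other vertex, and is at most $i^2$ at $v_{r-i}$. Epoch $r-i$ carries at most a fraction $5^{-i}$ of the run so far. Hence $\varphi$ is at most $\sum_{i\geq1}i^25^{-i}=15/32$ at the first component of $z_t$.

It follows that more than half of the weight lies on columns with first component $v_r$, so $B_t$ contains at least $q/2$ of them. By time $T$, some number $R\geq\log_5(T/q)$ of epochs are complete. If $R\leq M$, they force $Rq/2$ pivots. Otherwise, each group of $M$ consecutive epochs forces at least $Mq/2-k\geq Mq/4$ pivots, and there are at least $R/(2M)$ disjoint groups.
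\end{proof}

Some dependence on $\Delta$ is also necessary. For $m=1$ and the unit-weight run $1!,2!,\dots,T!$, we have $z_t>(t-1)!$ for $t\geq2$, so every step forces a pivot.

\subsection{Limited Pivot Perceptron Scheme}

For the basic procedure, rounding removes the dependence on $\Delta$. The Perceptron starts at a column of $Q^T$ and, while $Qz_t\not>0$, appends with unit weight a column whose inner product with $z_t$ is nonpositive. Gutman's analysis allows a pivot in each of its $O(m^2n)$ iterations.

\begin{proposition}
For $n\geq2$, the Perceptron can be accompanied by sets of at most $3m$ columns so that:
\begin{enumerate}
\item Within $O(m^2n)$ iterations, either $Qz_t>0$ or the current set supports a point $x$ of the standard simplex satisfying \eqref{eq.stop}.
\item The total number of pivots is $O(m\log n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k=3m$, $T=36k^2n$, $\epsilon=1/(12k\sqrt n)$ and $U=\lceil\sqrt m/\epsilon\rceil$. Form $A$ by rounding the entries of $Q^T$ to the nearest multiples of $1/U$ and appending the unused columns $0,e_1,\dots,e_m$. Then $\Delta\leq(U\sqrt d)^d$, so $N=O(m\log n)$. Run the Perceptron on $Q^T$ and pass its indices to the scheme of Theorem \ref{thm.main}, part 3, for $A$ with $\delta=1$. This proves claim 2.

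The columns of $Q^T$ have norm at most $1$, so $\|tz_t\|^2$ grows by at most $1$ per iteration. If iteration $T$ is reached, let $x$ be the scheme's representation of the rounded average. Rounding moves each column by at most $\epsilon$, so
\[
\|Q^Tx\|\leq T^{-1/2}+2\epsilon=\frac1{3k\sqrt n}\leq\frac{\|x\|_\infty}{3\sqrt n}.\qedhere
\]
\end{proof}

\section{Extensions}

Our bounds assume exact arithmetic, and the constants are far from practical. Section 3 counts only pivots: its schemes hold the $O(m)$ columns of LIRR in reserve, and Lemma \ref{lem.online} compares integrals. We do not lower the total cost of the basic procedure, which is dominated by choosing the next column. The lower bounds concern arbitrary inputs to the reduction, and we do not claim that a basic procedure generates those runs before stopping.

Three questions remain open. With exactly $2m$ columns, the worst-case order lies between $m\log T$ and $m^{5/2}\log T$, and we do not know it. If a discarded column may never be recalled, then $C(m+1)$ columns give logarithmically many pivots and $2m-1$ do not, but the threshold is unknown. Finally, away steps subtract weight and are not covered by our analysis.

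\end{document}
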